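# Hard Peak Age-of-Information Safety with Unequal Deadlines: The Tight Price of Viability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shared wireless link often carries status updates whose freshness deadlines differ by orders of magnitude. Zhang and Mo recently showed how to meet such deadlines in every slot on adversarial channels while learning with $O(\sqrt T)$ regret, provided that the scheduler never reaches a state with no safe action. We determine the cost of removing this proviso. Suppose only that some clairvoyant schedule meets the deadlines, and call the factor by which a causal scheduler must relax them its *stretch*. For $N$ sensors with arbitrary deadlines, the optimal stretch is exactly $N$. Thus no scheduler beats the equal split, which ignores the channel. If the largest deadline is at most $\kappa$ times the smallest, the optimal stretch is, up to absolute constants,
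$$\min\Big\{N,\ \lambda+\frac{\ln N}{\ln(2+(\ln N)/\lambda)}\Big\},\qquad\text{where }\lambda^2\ln\lambda=\ln\kappa .$$
The lower bounds hold for independent sensors and survive any fixed lookahead. The upper bound holds for arbitrary refresh matrices, and it is compatible with $O(\sqrt T)$ regret against every safe static allocation.

## I. Introduction

Protection relays, control loops and condition monitors may share one radio channel, yet they tolerate very different amounts of staleness. Each needs its Age of Information (AoI) [2] to stay below its own deadline at all times. The scheduler must therefore decide whether a good slot goes to a fast sensor or a slow one, without knowing when either will see another. We ask what can be guaranteed if the channel is adversarial but is good enough to meet every deadline in hindsight.

Competitive analyses of AoI [3]–[5] concern costs summed over time. Zhang and Mo [1] treat per-slot deadlines in a fluid model. Their algorithm, OCO-PAoI-Hard, projects a learner's proposal onto the set $\mathcal K_t$ of actions that are safe for one more slot. Its guarantee assumes *one-step viability*: every $\mathcal K_t$ that it encounters is non-empty. As they remark, this condition depends on the algorithm's own past actions. Their analysis leaves open how much slack in the deadlines lets any causal algorithm stay viable.

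This paper answers that question for every number of sensors $N$ and every deadline spread $\kappa$. Define $\lambda\ge1$ and $\Gamma\ge\lambda$ by
$$\lambda^2\ln\lambda=\ln\kappa,\qquad \Gamma\ln(\Gamma/\lambda)=\ln N. \tag{1}$$
For large $\kappa$, $\lambda$ has order $\sqrt{\ln\kappa/\ln\ln\kappa}$. We prove that a relaxation factor of order $\min\{N,\Gamma\}$ is necessary and sufficient. Table I places this among earlier results.

**Table I. Guarantees for AoI on adversarial channels.**

| Work | Current channel | Criterion | Ratio |
|---|---|---|---|
| [4] | hidden | summed maximum age, packets | between $\Omega(N/\ln N)$ and $2N$ |
| [5] | known | total age, packets | at most $2$ for $N=2$, $8/3$ for $N=3$ |
| [1] | known | per-slot deadlines, fluid | $1$, if viability is assumed |
| This paper | known | per-slot deadlines, fluid | $\Theta(\min\{N,\Gamma\})$; exactly $N$ over all spreads |

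We make three contributions.

- **An exact lower bound.** Nested adversaries, one for each time scale, force stretch arbitrarily close to $N$. The equal split attains $N$ (Theorem 2).
- **The tight dependence on the spread.** A new scheduler bounds the *sum* of the backlogs over all time scales, so that few scales can be in trouble at once. It matches the lower bound for all $N$ and $\kappa$ (Theorem 4).
- **Learning without viability.** Any scheduler can be given the leading regret term of [1], against static allocations that are safe on their own trajectories. Its stretch grows by a constant factor (Theorem 5).

## II. Related Work

### A. AoI on Adversarial Channels

Banerjee, Bhattacharjee and Sinha [3] introduced competitive analysis for AoI on adversarial erasure channels. Bhattacharjee and Sinha [4] proved a lower bound of $\Omega(N/\ln N)$ for the summed maximum age. Their argument hides the one good channel from the scheduler, so it does not apply when the current channel is known. For that case, Mandal, Bhattacharjee and Sinha [5] bound the ratio for total age with two or three users. None of these works has sensor-specific deadlines.

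### B. Adversarial Rates, Online Allocation and Cup Games

The closest precedent for our lower bound is due to Andrews and Zhang [6]. Their adversary controls both arrivals and rates. They show that a subcritical system can be unstable under every deterministic online policy when nonzero rates may be arbitrarily small. Values that escalate across scales also underlie the linear lower bound for online Nash welfare in [7]. Here demand is perpetual and known in advance, and the issue is how much escalation fits between given deadlines.

Discarding the best-served candidates round by round is a standard adversary for cup games and online assignment [8], [9]. The order $\ln N/\ln\ln N$, to which our law reduces for comparable deadlines, also governs online vector scheduling [10]. Our basic scheduling rule combines max-weight scheduling [11] with exponential potentials [12]. The new ingredients are the additive composition of adversaries across time scales and the weights that fast sensors inherit from slow ones.

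### C. Shielded Online Learning

Our learner is online gradient descent [13] in the proposal-shield-update form of [1]. We replace the one-step safe set by a constraint on service over a window.

## III. Problem Setup

Let $\Delta_N$ be the probability simplex, $\Pi$ Euclidean projection and $\|\cdot\|$ the Euclidean norm. Write $x(V)=\sum_{i\in V}x_i$. Vector inequalities are coordinatewise.

### A. System Model and Task Definition

We use the fluid model of [1]. There are $N$ sensors with deadlines $D_i\ge1$, and we put $\delta_i=1/D_i$. In slot $t$ the scheduler sees a refresh matrix $C_t\in[0,1]^{N\times N}$ and then chooses $x_t\in\Delta_N$. Sensor $i$ receives *service* $r_{t,i}=(C_tx_t)_i$, and its age obeys
$$A^i_{t+1}=1+(1-r_{t,i})A^i_t,\qquad A^i_1=1. \tag{2}$$
Diagonal matrices describe independent sensors. The safe set $\mathcal K_t$ of [1] consists of the allocations that give $A_{t+1}\le D$.

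**Definition 1.** A trace $C_1,\dots,C_T$ is *feasible* if some allocation sequence $x_t^*$, called a *witness*, has ages $A^*_t\le D$ for all $t\le T+1$. A causal scheduler has *stretch* $\rho$ for $D$ if $A_t\le\rho D$ at all times on every feasible trace. Let $\rho(D)$ be the infimum of the achievable stretches, and set
$$\rho^*(N,\kappa)=\sup\{\rho(D):D\in[1,\infty)^N,\ D_{\max}/D_{\min}\le\kappa\}.$$

We call $D_{\max}/D_{\min}$ the *spread*. The update (2) is monotone in the age. Hence every suffix of a feasible trace is feasible when the ages are restarted at $1$.

### B. Assumptions

**Assumption 1 (Offline feasibility).** The trace is feasible. The scheduler knows $D$, but neither the witness nor future matrices.

**Assumption 2 (Convex losses).** After playing $x_t$, the scheduler receives a subgradient $g_t$ of a convex loss $f_t$ at $x_t$, with $\|g_t\|\le G$.

Assumption 1 replaces one-step viability and does not depend on the scheduler's actions. Assumption 2 is used only in Section V-F.

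## IV. The Inherited-Weight Scheduler

### A. The Potential Rule

The building block acts on a set $V$ of sensors. It has a parameter $\alpha\ge1$ and positive weights $w_{t,i}$, which may change from slot to slot. Put $v=2e^{4\alpha}$. Starting from $y=0$, the rule computes
$$\begin{aligned}
\tilde y_{t,i}&=e^{\alpha\delta_i}(1+y_{t,i})-1,\\
\hat x_t&\in\arg\min_{x\in\Delta_N}\sum_{i\in V}w_{t,i}\,\tilde y_{t,i}\,e^{-\alpha v(C_tx)_i},\\
y_{t+1,i}&=\tilde y_{t,i}\,e^{-\alpha v\hat r_{t,i}},\qquad \hat r_t=C_t\hat x_t .
\end{aligned}\tag{3}$$
The middle line is a smooth convex program. The state $y$ is driven by the proposal $\hat x_t$, whatever action is executed.

Define the *backlog* $a_{t,i}=\alpha^{-1}\ln(1+y_{t,i})\ge0$. The quantity $1+y_{t+1,i}$ lies between $(1+\tilde y_{t,i})e^{-\alpha v\hat r_{t,i}}$ and $1+\tilde y_{t,i}$, so
$$a_{t,i}+\delta_i-v\hat r_{t,i}\le a_{t+1,i}\le a_{t,i}+\delta_i. \tag{4}$$

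### B. Bands, Weights and Lanes

Let the spread be at most $\kappa$. Fix reals $\alpha\ge\alpha'\ge1$ and an integer $s\ge1$. Set
$$M=1+6Ne^{3\alpha},\qquad J=2+\Big\lfloor\frac{\ln\kappa}{\ln M}\Big\rfloor,\qquad \tau=\frac{3\ln\kappa+4\ln M}{\alpha s}.$$
With $d_j=D_{\min}M^{j-1}$, the *bands* $\mathcal B_j=\{i:d_j\le D_i<d_{j+1}\}$, $1\le j\le J$, partition the sensors. Some bands may be empty.

A *main copy* of rule (3) runs on all sensors with parameter $\alpha$. From its state define $Y_{t,j}=1+\max_{i\in\mathcal B_j}y_{t,i}$, with $Y_{t,j}=1$ for an empty band. Its weights are given by
$$P_{t,J}=P_{t,J-1}=1,\qquad P_{t,j}=\frac{P_{t,j+2}Y_{t,j+2}}{M},\qquad w_{t,i}=e^{\alpha\delta_i/2}D_iP_{t,j}\quad(i\in\mathcal B_j). \tag{5}$$

**Algorithm 1.** In each slot $t$:

1. Observe $C_t$. Compute the weights (5) and the main proposal $\hat x_t$.
2. Declare band $j$ *alarmed* if some $i\in\mathcal B_j$ has main backlog $a_{t,i}>\tau$.
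3. For each alarmed band, obtain a proposal $\hat x_t^{(j)}$ from its *lane*. The lane is a copy of rule (3) on $\mathcal B_j$ with parameter $\alpha'$ and unit weights. It restarts from $y=0$ whenever the band becomes alarmed.
4. Execute any $x_t\in\Delta_N$ with $x_t\ge\frac12\hat x_t+\frac1{2s}\sum_{j\text{ alarmed}}\hat x^{(j)}_t$.
5. Update all running copies by (3).

Lemma 6 shows that fewer than $s$ bands are alarmed at any time on a feasible trace, so step 4 is possible. A larger number of alarms certifies infeasibility.

### C. Why the Weights Are Inherited

With fixed weights, a slow sensor with a large backlog can outbid every faster band until that band's backlog is also large. Under (5), faster bands inherit the slow band's priority and need not build up backlog to compete. When $\kappa$ dominates, the band backlogs then sum to $O(\lambda^2)$ for a suitable $\alpha$. Only $O(\lambda)$ bands can have backlog above $\lambda$, and each of these can be given a share of order $1/\lambda$. This explains the square root in the main result.

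## V. Main Results

Section V-A relates age to service. Sections V-B and V-C prove the lower bound, and Section V-D analyzes Algorithm 1. Section V-E matches the two bounds, and Section V-F adds learning.

### A. Age, Service and the Equal Split

The next two lemmas concern one sensor, whose index we omit, and a window $I=\{t_0,\dots,t_1-1\}$.

**Lemma 1 (Window inequalities).** *Let $S=\sum_{t\in I}r_t$.*

*(i) $A_{t_1}\le|I|+e^{-S}A_{t_0}$.*

*(ii) If $A_t\le X$ for $t_0\le t\le t_1$, then $|I|\le X(1+S)$.*

*Proof.* For (i), unroll (2) and use $1-r\le e^{-r}$. For (ii), summing (2) gives $|I|=A_{t_1}-A_{t_0}+\sum_{t\in I}r_tA_t$. ∎

**Lemma 2 (Backlog controls age).** *Let $c>0$, and let $a_t\ge0$ satisfy $a_{t+1}\ge a_t+\delta-cr_t$ for $t\in I$. If $A_{t_0}\le cD$, then $A_t\le(c+a_t)D$ for $t_0\le t\le t_1$.*

*Proof.* By induction,
$$A_{t+1}\le1+(1-r_t)(c+a_t)D\le(c+a_t+\delta-cr_t)D\le(c+a_{t+1})D.\qquad∎$$

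**Proposition 1 (Equal split).** *The allocation $x_t=\mathbf 1/N$ has stretch $N$ for every $D$.*

*Proof.* Fix a sensor. Since $x^*_t\le\mathbf 1$, we have $r_t\ge r_t^*/N$, where $r^*_t$ is the witness's service. Put $X_t=A^*_t+(N-1)D$, so that $NA_t^*\le X_t\le ND$ and $A_1\le X_1$. If $A_t\le X_t$, then
$$A_{t+1}\le1+(1-r^*_t/N)X_t\le1+X_t-r_t^*A_t^*=X_{t+1}.\qquad∎$$

### B. The Nested Adversary

The adversary attaches a *price* to each contested slot, which measures the slot's value to slower sensors. While the scheduler neglects a fast class, the witness serves that class and the price rises geometrically. Once the scheduler yields, the fast class is refreshed for free. The scheduler has then spent the expensive slots on that class, while the witness spent only cheap ones. We nest this game so that the losses add up.

**Parameters.** Fix integers $s,b,h\ge1$ and $k\ge4$ with $sb^h\le N$, and a real $\gamma\in(0,1]$. Set
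$$n=b^h,\quad \beta=\max\{1,b-1\},\quad q=1-\frac2k,\quad \theta=\frac1{sq^s},\quad K=2k^{h+2},\quad \ell_j=(N+1)nK^j .$$
Partition the sensors into classes $V_1,\dots,V_s$, each of size at least $n$, and write $V_{\le j}=V_1\cup\dots\cup V_j$. The deadlines are
$$D_i=\Big(2+\frac1{\gamma q^s}\Big)\ell_{j-1}\qquad(i\in V_j). \tag{6}$$
Their spread is $K^{s-1}$.

**Frames.** All matrices are diagonal. A *frame* consists of one *contested* slot followed by $N$ private slots. In the $i$th private slot, the matrix is $e_ie_i^\top$ if sensor $i$ is *released* in this frame, and zero otherwise.

**Blocks.** A *level-$j$ block* is an adaptive procedure lasting $\ell_j$ slots. It sets the coefficients and releases of $V_{\le j}$, and it announces a price $\mu_t$ before each contested slot. A level-0 block consists of $n$ frames, each of price $1/n$.

For $j\ge1$, a level-$j$ block runs a sequence of *phases*. A phase starts with a fixed set $S_0\subseteq V_j$ of size $n$ and runs *rounds* $m=0,1,\dots$, in which $|S_m|=b^{h-m}$. Round $m$ runs a fresh level-$(j-1)$ block, whose prices we denote by $\nu_t$. In its contested slots, set
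$$C_{t,ii}=\gamma\, b^{h-m-1}\nu_t\,\mathbf 1\{i\in S_m\}\quad(i\in V_j),\qquad \mu_t=k^{m-h-2}\nu_t . \tag{7}$$
After the round's last contested slot, compute the scheduler's weighted share
$$\sigma=\frac{\sum_t\nu_tx_t(V_j)}{\sum_t\nu_t},$$
where the sums run over the round's contested slots.

- If $\sigma>\theta$ or $m=h$, the round is *closing*. All of $V_j$ is released in its last frame, and the phase ends.
- Otherwise, the *survivors* $S_{m+1}$ are the $b^{h-m-1}$ members of $S_m$ with the smallest values of $\sum_t\nu_tx_{t,i}$, with ties broken by index. The set $V_j\setminus S_{m+1}$ is released in the round's last frame.

A new phase starts whenever the previous one ends with the block's total price still below $1$. Afterwards, the block is padded to length $\ell_j$. A padding frame has price zero, has zero contested coefficients on $V_{\le j}$, and releases all of $V_{\le j}$.

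The full trace is one level-$s$ block.

**Lemma 3 (Prices).** *The construction is well defined. Every block has prices in $[0,1/n]$ and total price in $[1,1+1/k]$. For $j\ge1$, the closing rounds of a level-$j$ block carry at least a fraction $q$ of its price.*

*Proof.* We use induction on $j$; level 0 is immediate. By (7), $\mu_t\le\nu_t\le1/n$ and $C_{t,ii}\le n\nu_t\le1$. Round $m$ has total price between $k^{m-h-2}$ and $(1+1/k)k^{m-h-2}$. A phase therefore has price at most
$$\Big(1+\frac1k\Big)\frac{1}{k(k-1)}\le\frac1k .$$
Each round contributes at least $k^{-h-2}$. So the block stops with total price in $[1,1+1/k]$ after at most $K$ rounds, which fit into $\ell_j$ slots.

If a phase closes in round $m$, its earlier rounds have total price at most
$$\frac{1+1/k}{k-1}\,k^{m-h-2}\le\frac2k\,k^{m-h-2}.$$
The closing round thus carries at least a fraction $1/(1+2/k)\ge q$ of the phase's price. Sum over the phases. ∎

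**Lemma 4 (Feasibility).** *Whatever the scheduler does, the resulting trace is feasible for the deadlines (6).*

*Proof.* Call a contested slot *$j$-free* if it lies in no non-closing round of a block of level at most $j$. We claim that $j$-free slots carry at least a fraction $q^j$ of the price of every level-$j$ block. This is clear for $j=0$. Inside a closing round of a level-$j$ block, the $(j-1)$-free slots are $j$-free, and $\mu$ is proportional to $\nu$. Lemma 3 then gives the inductive step.

The witness plays $e_i$ in the $i$th private slot of each frame. In a non-closing round of a level-$j$ block, it divides each $(j-1)$-free contested slot equally among that round's survivors. These instructions do not conflict, since a slot is claimed only by the lowest level at which it lies in a non-closing round. Unclaimed slots are allocated arbitrarily. By (7) and the claim, each survivor receives service at least $c=\gamma q^s$ during the round.

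Fix $i\in V_j$ and let $\ell=\ell_{j-1}$. Partition time into rounds of level-$j$ blocks and padding frames of blocks of level at least $j$. Each piece has length at most $\ell$. We show by induction that the witness's age is at most $(1+1/c)\ell$ at every boundary between pieces.

If $i$ is released in the last frame of a piece, its age at the next boundary is at most $N\le\ell$. Otherwise $i$ is a survivor, and Lemma 1(i) bounds that age by
$$\ell+e^{-c}(1+1/c)\ell\le(1+1/c)\ell,$$
because $e^{-c}(1+c)\le1$. Within a piece the age grows by at most $\ell$. It therefore never exceeds $(2+1/c)\ell=D_i$. ∎

### C. The Lower Bound

**Theorem 1 (Nested lower bound).** *For the deadlines (6), every causal scheduler has stretch at least*
$$\rho_0=\left[\big(2\gamma+q^{-s}\big)\Big(\frac1{h\gamma}+\frac{1+1/k}{s\beta q^s}\Big)\right]^{-1}. \tag{8}$$

*Proof.* Suppose that a scheduler has stretch $\rho<\rho_0$, and run the construction against it. By Lemma 4, its ages stay at most $\rho D$.

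*Step 1: no phase reaches round $h$.* Let $i$ be a survivor of a non-closing round $m$ of a level-$j$ block. Counting $i$ itself, at least
$$|S_m|-|S_{m+1}|+1\ge\beta|S_{m+1}|$$
members $i'$ of $S_m$ satisfy $\sum_t\nu_tx_{t,i'}\ge\sum_t\nu_tx_{t,i}$. (For $b=1$, both sides of the display equal $1$.) Since $\sigma\le\theta$ and $i$ is not released, its service in the round is
$$\gamma|S_{m+1}|\sum_t\nu_tx_{t,i}\le\frac{\gamma\theta(1+1/k)}{\beta}.$$
If the phase reaches round $h$, the single member of $S_h$ has survived $h$ consecutive rounds. Lemma 1(ii), applied to these rounds, gives
$$h\ell_{j-1}\le\rho\Big(2+\frac1{\gamma q^s}\Big)\ell_{j-1}\Big(1+\frac{h\gamma\theta(1+1/k)}\beta\Big).$$
This rearranges to $\rho\ge\rho_0$, a contradiction. Hence every closing round has $\sigma>\theta$.

*Step 2: the shares add.* We claim that every level-$j$ block with $j\ge1$ satisfies
$$\frac{\sum_t\mu_tx_t(V_{\le j})}{\sum_t\mu_t}>j\theta q^j. \tag{9}$$
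Consider one of its closing rounds. The weighted share of $V_j$ in that round exceeds $\theta$. The weighted share of $V_{\le j-1}$ is at least $(j-1)\theta q^{j-1}$, trivially for $j=1$ and by induction otherwise. Their sum exceeds $j\theta q^{j-1}$. Closing rounds carry at least a fraction $q$ of the block's price, which proves (9).

For $j=s$, both sides of (9) equal $1$, a contradiction. ∎

**Theorem 2 (The equal split is optimal).** *For every $N\ge1$,*
$$\sup_{D}\rho(D)=\lim_{\kappa\to\infty}\rho^*(N,\kappa)=N.$$

*Proof.* Proposition 1 gives the upper bound. For the lower bound, take $s=N$, $b=1$, $k=h$ and $\gamma=h^{-1/2}$ in Theorem 1. As $h\to\infty$, we have $q^s\to1$, $\gamma\to0$ and $h\gamma\to\infty$. Hence $\rho_0\to N$. ∎

This limits every possible strengthening of the safety theorem in [1]. For each $1\le\rho<N$ there are deadlines $D$ for which no causal algorithm can guarantee even $\rho D$ on all feasible traces. In particular, OCO-PAoI-Hard, run with its canonical loss and the relaxed deadlines $\rho D$, meets an empty safe set on a trace where $D$ itself could have been met.

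*Remark (Horizon, lookahead and randomization).* The trace has fixed length $\ell_s$, so knowing the horizon does not help.

If the scheduler sees $H$ further slots, insert $H$ zero matrices after each contested slot and replace $N+1$ by $N+H+1$ in $\ell_j$. The adversary reacts only to allocations in contested slots, so every visible matrix is already determined. The spread and the proofs are unchanged.

Finally, the construction can produce only finitely many traces. If a randomized scheduler is almost surely safe on each of them, then some fixed seed is safe on all of them, and Theorem 1 applies to that seed.

### D. The Upper Bound

Fix a feasible trace and a witness with service $r^*_t$. For a copy of rule (3) with parameter $\alpha$, define
$$\psi_{t,i}=\exp\big(2\alpha(1-\delta_iA_t^{*i})\big)\in[1,e^{2\alpha}],\qquad \Psi_{t,i}=\psi_{t,i}\,y_{t,i}\ge y_{t,i}.$$
These quantities appear only in the analysis.

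**Lemma 5 (One-step drift).** *For any positive weights,*
$$\sum_{i\in V}w_{t,i}\Psi_{t+1,i}\le\sum_{i\in V}w_{t,i}\big(e^{-\alpha\delta_i}\Psi_{t,i}+\alpha e^{2\alpha}\delta_i\big).$$

*Proof.* Fix $i$ and $t$, drop the indices, and mark time $t+1$ by a superscript $+$. Let $\bar\psi=e^{-2\alpha\delta}\psi\ge e^{-2\alpha}$. The witness satisfies $A^{*+}\ge A^*+1-Dr^*$. Hence
$$\bar\psi\ge\psi^+e^{-2\alpha r^*}\ge\psi^+-2\alpha e^{2\alpha}r^*.$$
Also, $\tilde y=y^+e^{\alpha v\hat r}\ge y^++\alpha v\hat r\,y^+$. Since $v\bar\psi\ge2e^{2\alpha}$, these two inequalities give
$$\Psi^+\le y^+\bar\psi+2\alpha e^{2\alpha}y^+r^*\le\tilde y\bar\psi+2\alpha e^{2\alpha}y^+(r^*-\hat r). \tag{10}$$
The first term on the right satisfies
$$\tilde y\bar\psi=e^{-\alpha\delta}\Psi+e^{-\alpha\delta}(1-e^{-\alpha\delta})\psi\le e^{-\alpha\delta}\Psi+\alpha e^{2\alpha}\delta .$$
First-order optimality of $\hat x_t$ in the direction $x_t^*-\hat x_t$ states that
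$$\sum_{i\in V}w_{t,i}\,y_{t+1,i}\,(r^*_{t,i}-\hat r_{t,i})\le0.$$
Multiply (10) by $w_{t,i}$ and sum over $i$. ∎

**Lemma 6 (Total backlog across bands).** *At all times, the main copy satisfies*
$$\sum_{j=1}^J\ln Y_{t,j}\le3\ln\kappa+4\ln M .$$
*Consequently, fewer than $s$ bands are alarmed in any slot.*

*Proof.* Define
$$\Phi_t=\sum_j\sum_{i\in\mathcal B_j}D_iP_{t,j}\Psi_{t,i},\qquad Z_t=\sum_j\sum_{i\in\mathcal B_j}P_{t,j}\Psi_{t,i},\qquad \bar P_t=\max_jP_{t,j}.$$

*Step 1: the weights grow slowly.* By (4), $Y_{t+1,l}\le e^{\alpha/d_l}Y_{t,l}$. For $i\in\mathcal B_j$,
$$\sum_{l\ge j+2}\frac1{d_l}\le\frac2{Md_{j+1}}\le\frac{\delta_i}2 .$$
Therefore $D_iP_{t+1,j}\le w_{t,i}$. Apply Lemma 5, using $e^{-\alpha\delta_i/2}\le1-\delta_i/3$ and $\alpha e^{5\alpha/2}\le e^{3\alpha}$. This gives
$$\Phi_{t+1}\le\Phi_t-\frac{Z_t}3+Ne^{3\alpha}\bar P_t=\Phi_t-\frac{Z_t}3+\frac{M-1}6\bar P_t. \tag{11}$$

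*Step 2: slow bands pay for the weights they pass on.* Since $\Psi\ge y$, every band satisfies
$$P_{t,j}Y_{t,j}\le\bar P_t+Z_t. \tag{12}$$
By (5), $\bar P_t\le\max\{1,(\bar P_t+Z_t)/M\}$, and so $\bar P_t\le\max\{1,Z_t/(M-1)\}$. Substitute this into (11) and use $Z_t\ge\Phi_t/D_{\max}$:
$$\Phi_{t+1}\le\Phi_t+\frac{M-Z_t}6\le\Big(1-\frac1{6D_{\max}}\Big)\Phi_t+\frac M6 .$$
As $\Phi_1=0$, induction gives $\Phi_t\le MD_{\max}$. Hence $Z_t\le\Phi_t/D_{\min}\le M\kappa$ and $\bar P_t\le2\kappa$.

*Step 3: the product telescopes.* By (12), $P_{t,j}Y_{t,j}\le(M+2)\kappa\le M^2\kappa$. Unrolling (5) gives
$$\prod_{j=1}^JY_{t,j}=M^{J-2}(P_{t,1}Y_{t,1})(P_{t,2}Y_{t,2})\le M^4\kappa^3,$$
because $M^{J-2}\le\kappa$. This proves the stated bound, which equals $s\alpha\tau$. Each alarmed band has $\ln Y_{t,j}>\alpha\tau$, and all other terms are nonnegative. ∎

**Theorem 3 (Stretch of Algorithm 1).** *Algorithm 1 has stretch at most*
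$$1+4e^{4\alpha}+4se^{4\alpha'}+\frac{3\ln\kappa+4\ln M}{\alpha s}+\frac{2\ln M}{\alpha'}. \tag{13}$$

*Proof.* Fix $i\in\mathcal B_j$. The main proposal receives half of every slot, so $r_{t,i}\ge\hat r_{t,i}/2$. By (4) and Lemma 2,
$$A_t^i\le(4e^{4\alpha}+a_{t,i})D_i$$
at all times. If band $j$ is not alarmed in slot $t$, it follows that $A^i_{t+1}\le c_0D_i$, where $c_0=4e^{4\alpha}+\tau+1$. No band is alarmed in slot 1. Thus every maximal run of slots in which band $j$ is alarmed starts with $A^i\le c_0D_i$.

During such a run, let $\Theta_t$ be the sum over $\mathcal B_j$ of the lane's quantities $\Psi$, defined with parameter $\alpha'$. It starts at zero. Lemma 5 and the inequality $e^{-\alpha'\delta}\le1-\delta/2$ for $\delta\in[0,1]$ give
$$\Theta_{t+1}\le\Big(1-\frac1{2d_{j+1}}\Big)\Theta_t+\frac{Ne^{3\alpha}}{d_j}.$$
Hence $\Theta_t\le2Ne^{3\alpha}M\le M^2-1$, and every lane backlog is at most $2\ln M/\alpha'$.

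The lane receives a share $1/(2s)$ of each slot in the run. By (4), its backlog satisfies the hypothesis of Lemma 2 with $c=c_0+4se^{4\alpha'}$. So $A^i\le(c+2\ln M/\alpha')D_i$ after every slot of the run, which is (13). ∎

### E. The Main Theorem

**Theorem 4 (Tight price of viability).** *For all $N\ge1$ and $\kappa\ge1$, with $\Gamma$ as in (1),*
$$\frac1{900}\min\{N,\Gamma\}\le\rho^*(N,\kappa)\le\min\{N,700\,\Gamma\}.$$
*The lower bound holds for diagonal matrices and any fixed lookahead.*

*Proof.* Let $\omega=\Gamma/\lambda\ge1$, so that $\ln N=\Gamma\ln\omega$.

*Upper bound.* Proposition 1 gives the bound $N$. In Theorem 3, choose
$$\alpha=1+\tfrac14\ln\Gamma,\qquad\alpha'=1+\tfrac14\ln\omega,\qquad s=\lceil\lambda\rceil\le2\lambda .$$
The first three terms of (13) total at most $(1+12e^4)\Gamma$. Since $\ln\lambda\le4\alpha$, we have $3\ln\kappa/(\alpha s)\le12\lambda\le12\Gamma$. Moreover,
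$$\ln M\le\ln7+\ln N+3\alpha\le\Gamma\ln\omega+5\Gamma\le5\Gamma\alpha' .$$
So the terms containing $\ln M$ total at most $30\Gamma$. The whole sum is at most $(43+12e^4)\Gamma<700\,\Gamma$.

*Lower bound.* In Theorem 1, take $\gamma=1$, $k=4s$ and $h=s\beta$. Then $q^s\ge1/2$, and (8) gives $\rho_0\ge h/14$. Since $\ln K\le4h\ln(4s)$, the construction fits within $N$ sensors and spread $\kappa$ provided that
$$sb^h\le N\qquad\text{and}\qquad4h(s-1)\ln(4s)\le\lambda^2\ln\lambda. \tag{14}$$
The second condition is automatic when $s=1$.

*Case $\omega<8$.* Take $b=1$ and $h=s=\max\{1,\min\{N,\lfloor\lambda/4\rfloor\}\}$. Then $s\le N$, and $4s\le\lambda$ whenever $s\ge2$. So (14) holds, and
$$h\ge\min\{N,\lambda/8\}\ge\min\{N,\Gamma\}/64 .$$

*Case $\omega\ge8$.* Take $s=\lceil\lambda/\omega\rceil$. Either $s=1$ or $s\le2\lambda/\omega\le\lambda/4$. In both cases $\omega\le\Gamma/s\le\omega^2$. Put $\beta=\lfloor\Gamma/(8s)\rfloor\ge1$ and $b=\beta+1\le\omega^2$. Then $\Gamma/16\le h\le\Gamma/8$, and
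$$\ln(sb^h)\le h+2h\ln\omega\le\Gamma\ln\omega=\ln N.$$
If $s\ge2$, we also have
$$4h(s-1)\ln(4s)\le\frac\Gamma2\cdot\frac\lambda\omega\ln\lambda\le\lambda^2\ln\lambda .$$
So (14) holds again.

In both cases $\rho_0\ge\min\{N,\Gamma\}/896$. Lookahead is covered by the remark in Section V-C. ∎

Solving $\omega\ln\omega=(\ln N)/\lambda$ gives
$$\Gamma=\Theta\Big(\lambda+\frac{\ln N}{\ln(2+(\ln N)/\lambda)}\Big),$$
which is the form in the abstract. Table II lists the regimes as $N\to\infty$. In its second row, the stretch exceeds the sum of $\lambda$ and the equal-deadline value by an unbounded factor. So the number of sensors and the spread of their deadlines reinforce each other.

**Table II. Regimes of Theorem 4.**

| Spread | Order of the optimal stretch |
|---|---|
| $\ln\kappa\le(\ln N)^{2-\varepsilon}$, fixed $\varepsilon>0$ | $\ln N/\ln\ln N$ |
| $\lambda=\Theta(\ln N/\ln\ln N)$ | $\ln N/\ln\ln\ln N$ |
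| $\ln N\le\lambda\le N$ | $\sqrt{\ln\kappa/\ln\ln\kappa}$ |
| $\ln\kappa=\Omega(N^2\ln N)$ | $N$ |

### F. No-Regret Learning without Viability

Call $u\in\Delta_N$ *safe* if playing $u$ in every slot meets the deadlines $D$. This differs from the comparator class of [1], which tests $u$ for one step from each of the algorithm's states. As in [1], regret is measured on the realized losses:
$$\operatorname{Reg}_T(u)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big).$$

**Theorem 5 (Learning costs a constant factor in stretch).** *Let a scheduler $\pi$ have stretch $\rho\ge1$ for $D$, and put $L=\lceil3D_{\max}\rceil$. Under Assumption 2, for every horizon $T$ there is a causal scheduler with stretch $13\rho$ such that every safe $u$ satisfies*
$$\operatorname{Reg}_T(u)\le G\sqrt{2T}+32N^2L^8G .$$

*Proof.* Let $L_i=\lceil3D_i\rceil\le4D_i$, and let $I_{t,i}$ be the window of $L_i$ slots ending at $t$. Define
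$$U_t=\Big\{u\in\Delta_N:\sum_{t'\in I_{t,i}}(C_{t'}u)_i\ge2\ \text{ for all } i \text{ with } L_i\le t\Big\}.$$
With $z_1\in\Delta_N$ and $\eta=\sqrt{2/T}/G$, compute
$$p_t=\Pi_{U_t}(z_t),\qquad z_{t+1}=\Pi_{\Delta_N}(p_t-\eta g_t),$$
taking $p_t=z_t$ if $U_t$ is empty.

Call slot $t$ *calm* if $\sum_{t'\in I_{t,i}}(C_{t'}p_{t'})_i\ge1$ for all $i$ with $L_i\le t$. In a calm slot, play $x_t=p_t$. Otherwise play the average of $p_t$ and the proposal of a simulated copy of $\pi$. This copy restarts, with all its ages equal to $1$, at the beginning of each maximal run of non-calm slots.

*Stretch.* We prove $A_t\le13\rho D$ by induction. In every slot, $x_t\ge p_t/2$. After a calm slot $t\ge L_i$, Lemma 1(i) therefore gives
$$A^i_{t+1}\le L_i+e^{-1/2}\,13\rho D_i\le12\rho D_i .$$
For $t<L_i$, the same bound follows from $A^i_{t+1}\le t+1$. Thus every non-calm run starts with $A\le12\rho D$.

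Suffixes of the trace are feasible, so the simulated ages satisfy $\hat A\le\rho D$ during the run. The simulated service is at most twice the real service. Hence $a_t=\hat A_t^i/D_i\le\rho$ obeys $a_{t+1}\ge a_t+\delta_i-2\rho r_{t,i}$. Lemma 2 with $c=12\rho$ gives $A^i\le13\rho D_i$ after every slot of the run.

*Regret.* By Lemma 1(ii), a safe $u$ lies in every $U_t$. The projection inequality gives
$$\|z_{t+1}-u\|^2\le\|z_t-u\|^2-\|z_t-p_t\|^2-2\eta\langle g_t,p_t-u\rangle+\eta^2G^2.$$
Let $E=\sum_t\|z_t-p_t\|^2$, and let $F$ be the number of non-calm slots. In those slots $\|x_t-p_t\|\le1$. Summing over $t$, and using convexity and $\|z_1-u\|^2\le2$, we obtain
$$\operatorname{Reg}_T(u)\le G\sqrt{2T}+G\big(F-E\sqrt{T/8}\big). \tag{15}$$

If slot $t$ is not calm, then since $p_t\in U_t$, some $i$ has $\sum_{t'\in I_{t,i}}(C_{t'}(p_t-p_{t'}))_i>1$. Rows of $C_{t'}$ have norm at most $\sqrt N$. The triangle and Cauchy–Schwarz inequalities yield
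$$1<NL^3\sum_{t'=t-L_i+1}^{t-1}\|p_{t'+1}-p_{t'}\|^2 .$$
Each increment occurs for at most $L$ values of $t$, and $\|p_{t'+1}-p_{t'}\|\le\|p_{t'+1}-z_{t'+1}\|+\eta G$. As $\eta^2G^2T=2$, it follows that $F\le c_1(E+2)$ with $c_1=2NL^4$.

If $T\ge8c_1^2$, the bracket in (15) is at most $2c_1$. Otherwise it is at most $F\le T<8c_1^2$. Both bounds are at most $32N^2L^8$. ∎

The leading term $G\sqrt{2T}$ is that of [1, Theorem 1]. The additive term is large, but it does not depend on $T$. Hence the optimal stretch remains $\Theta(\min\{N,\Gamma\})$ when $O(\sqrt T)$ regret is also required.

## VI. Conclusion

We determined how far the hard-safety guarantee of [1] extends when viability is replaced by offline feasibility. For unrestricted deadlines the unavoidable stretch is exactly $N$, so observing the channel does not improve the worst-case guarantee. For spread at most $\kappa$ it is $\Theta(\min\{N,\Gamma\})$, and it becomes linear in $N$ only when $\ln\kappa$ reaches order $N^2\ln N$. No-regret learning changes these values by at most a constant factor.

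All results concern the fluid model, and the constants in Theorems 4 and 5 are not optimized. The sharp constant at intermediate spreads, and the corresponding law for ON/OFF channels, remain open.
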